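# Sharp Conditions for Consensus in Naive Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In naive Bayesian learning, agents on a network repeatedly pool their neighbors' beliefs as if these were independent. Anunrojwong and Sothanaphan proved that beliefs converge to the maximizer of a weighted likelihood, under boundedness and decay hypotheses. We determine how far both hypotheses can be relaxed on each network. We replace boundedness by a growth order $a\ge1$ and decay by a separation order $b\le1$. Consensus is then guaranteed if and only if $\rho^a<r^b$, where $r$ and $\rho$ are the two largest moduli of eigenvalues of the adjacency matrix. The earlier theorem is the case $a=b=1$. We also obtain rates of convergence, an integral test for individual initial conditions, and a characterization of the networks on which no growth hypothesis is needed.

## 1 Introduction

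This paper asks when naive Bayesian agents reach a consensus. In the model of Anunrojwong and Sothanaphan [1], each agent holds a density over states of the world. In every round she combines it with her neighbors' densities by Bayes' rule, ignoring that the same evidence reaches her many times. The main theorem of [1] says that all beliefs converge to the state that maximizes a centrality-weighted likelihood.

That theorem has two substantive hypotheses. Initial beliefs must be bounded by a multiple of the prior, and the weighted likelihood must stay away from its maximum at infinity. Examples in [1], on a network of six agents, show that hypotheses of this kind cannot simply be deleted. They leave open how much of either is needed.

We show that the answer depends on the network. An agent's evidence has a common part, which grows with the largest eigenvalue of the network. It also has a part specific to her position, which grows with the second largest. The common part pushes her toward the consensus, while the specific part can pull her toward remote states. We find exactly when the first effect must win.

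### 1.1 Contributions

Let $\mu$ be the common prior on the state space $\Theta$, and let $g_j$ be the density of agent $j$'s initial belief with respect to $\mu$. Let $v_j$ be her eigenvector centrality, with $\sum_jv_j=1$. The *weighted likelihood* is
$$L=\prod_j g_j^{v_j},$$
and $L_{\max}$ is its essential supremum. Write $F_i^t(E)$ for the probability that agent $i$ gives to the set $E$ in round $t$. Let $r$ be the Perron eigenvalue of the adjacency matrix $A$, and let $\rho<r$ be the largest modulus of its other eigenvalues.

Theorem 1.1 of [1] takes $\Theta=\mathbb R^k$ and assumes the following.

**(H)** The $g_j$ are continuous, $L$ has a unique maximizer $\theta_{\max}$, and the supremum of $L$ outside some bounded set is less than $L_{\max}$.

It concludes that, *if the $g_j$ are also bounded*, every $F_i^t$ converges to the point mass at $\theta_{\max}$.

We place these hypotheses on two scales. The initial condition has **growth order** $a\ge1$ if, for some $C$,
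$$\int g_j^s\,d\mu\le e^{Cs^a}\qquad\text{for all } j \text{ and all } s\ge1 .$$
A measurable set $E$ has **separation order** $b\in(0,1]$ if there are $K,c>0$ such that, for large real $n$,
$$\int_E (L/K)^n\,d\mu\le e^{-cn^b},\qquad \int_\Theta (L/K)^n\,d\mu\ge e^{-o(n^b)}. \tag{1}$$

Bounded $g_j$ have growth order 1. Under (H), the complement of any ball around $\theta_{\max}$ has separation order 1. Taking $a>1$ admits unbounded $g_j$, and taking $b<1$ lets $L$ return to its maximum at infinity. Our main result is the following.

**Theorem 1.1.** *Fix a network, $a\ge1$ and $0<b\le1$.*

1. *Suppose $\rho^a<r^b$. On any state space, if the initial condition has growth order $a$ and $E$ has separation order $b$, then there is $c>0$ such that*
$$F_i^t(E)\le \exp(-c\,r^{bt})$$
*for all $i$ and all large $t$. In particular, if $\Theta=\mathbb R^k$ and the complement of every ball around $\theta_{\max}$ has separation order $b$, then all beliefs converge to the point mass at $\theta_{\max}$.*
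2. *Suppose $\rho^a\ge r^b$. There is an initial condition on $\mathbb R$ of growth order $a$, with a Gaussian prior and real-analytic beliefs, such that $L$ is uniquely maximized at $0$, the complement of every ball around $0$ has separation order $b$, and yet*
$$\min_i F_i^t([-1,1])\to0 .$$

Since $\rho<r$ always holds, the case $a=b=1$ contains Theorem 1.1 of [1].

Theorem 1.1 is sharp over classes of initial conditions. Our second result concerns a single initial condition satisfying (H). Divide every $g_j$ by $L_{\max}$, so that the maximum of $L$ becomes 1. Define the **overshoot** of a state and the **critical exponent** of a set by
$$X(\theta)=\log^+\sup_{i,t}\prod_j g_j(\theta)^{(A^t)_{ji}},\qquad 
\kappa(E)=\sup\Big\{\gamma\ge0:\int_E e^{\gamma X}L^n\,d\mu<\infty\text{ for some }n\ge1\Big\}. \tag{2}$$
Call an initial condition *feasible* if all its updates are well defined.

**Theorem 1.2.** *Consider a feasible initial condition on $\mathbb R^k$ satisfying (H). Let $E$ be the complement of a ball around $\theta_{\max}$. Then $\kappa=\kappa(E)$ does not depend on the ball. If $\kappa>1$, all beliefs converge to the point mass at $\theta_{\max}$. If $\kappa<1$, then $\limsup_t F_i^t(E)=1$ for some agent $i$.*

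Bounded $g_j$ give $\kappa=\infty$. We make no claim when $\kappa=1$. For diagonalizable $A$, and so for every undirected network, Proposition 4.4 replaces the supremum in (2) by an explicit spectral formula, up to constants.

Finally, Theorem 6.2 characterizes the networks on which (H) and feasibility alone imply consensus. Corollary 6.3 lists the undirected ones.

Section 2 recalls the model and Section 3 collects standard tools. Section 4 develops the notions just introduced. Section 5 proves the concentration results. Section 6 derives convergence and constructs the counterexamples, and Section 7 gives two applications.

### 1.2 Related Literature

The closest work is [1], from which we take the model, the function $L$, and the formula for the updated beliefs. The finite-state case was obtained by Rahimian and Jadbabaie [9]. Besides Theorem 1.1 of [1], we recover the concentration conclusions of its more general Theorems 6.5 and 6.9 under weaker hypotheses (Section 6.2). The Master Theorem of [1] also treats some sets on which $L$ approaches $L_{\max}$, under a pointwise domination hypothesis. We do not claim to contain that case. Our counterexamples develop an idea from [1, Example 6.6], in which a different remote state captures belief in each round.

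Bounding the numerator and denominator of a posterior separately goes back to Schwartz [10]. Miller [7, Theorem 2] gives a version for deterministic sequences of generalized posteriors. For bounded beliefs, such arguments already dispense with continuity, so we do not count that alone as new. Miller's theorem requires a uniform gap in the generalized likelihood, which our hypotheses do not provide. Nedić, Olshevsky and Uribe [8] and Wu and Uribe [12] study distributed learning on continuous state spaces. Their agents keep receiving data and use stochastic weights, so the growing eigenvalues responsible for our threshold are absent.

In DeGroot learning, the second eigenvalue governs the speed of convergence and its eigenvector governs the residual disagreement [2, 4]. Here it determines whether consensus is guaranteed at all.

## 2 Model

### 2.1 Social Network

There are $N\ge2$ agents on a strongly connected directed graph with a self-loop at each node. We set $A_{ji}=1$ if information flows from $j$ to $i$, and $A_{ji}=0$ otherwise. Let $e_1,\dots,e_N$ be the standard basis and put
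$$p_{i,t}=A^te_i .$$
The $j$th entry of $p_{i,t}$ counts the walks of length $t$ from $j$ to $i$. All entries are positive for large $t$.

### 2.2 Belief Dynamics

The state space $\Theta$ is a measure space, and all sets considered are measurable. The prior $d\mu=f_*\,d\theta$ has a positive density and may be improper. Agent $j$ starts with the density $f_j^{(0)}=g_jf_*$, and densities evolve by
$$f_i^{(t+1)}\propto f_*\prod_{j:A_{ji}=1}\frac{f_j^{(t)}}{f_*}.$$
For $p\in\mathbb R_{\ge0}^N$ write $g^p=\prod_jg_j^{p_j}$, with $0^0=1$, and let
$$Z_{i,t}(E)=\int_E g^{p_{i,t}}\,d\mu .$$
By induction on $t$ [1, Proposition 4.5], the initial condition is feasible if and only if $0<Z_{i,t}(\Theta)<\infty$ for all $i,t$. In that case
$$F_i^t(E)=Z_{i,t}(E)/Z_{i,t}(\Theta). \tag{3}$$

Multiplying a $g_j$ by a positive constant changes neither (3) nor the growth and separation orders. We therefore do not require $\int g_j\,d\mu=1$.

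## 3 Mathematical Preliminaries

We write $\|\cdot\|$ for the maximum norm and $|p|$ for the sum of the absolute values of the entries of $p$. The positive constants $c,C$ may change from line to line.

### 3.1 Perron–Frobenius Theory

The matrix $A$ is primitive and $r>1$ [1, Lemmas 3.2 and 3.4]. By the Perron–Frobenius theorem [6, Chapter 8], $r$ is a simple eigenvalue, $\rho<r$, and there are positive vectors $v,w$ with
$$Av=rv,\qquad A^\top w=rw,\qquad |v|=1,\qquad\langle v,w\rangle=1 .$$
Put $M=A^\top$ and $V=\{y\in\mathbb R^N:\langle v,y\rangle=0\}$. Then $\langle p_{i,t},y\rangle=(M^ty)_i$. The space $V$ is invariant under $M$, and $M|_V$ has spectral radius $\rho$.

**Lemma 3.1.**

1. *We have $p_{i,t}=w_ir^tv+d_{i,t}$, where $d_{i,t}=o(\sigma^t)$ for every $\sigma>\rho$. In particular, for large $t$ the vectors $\sigma^tv\pm d_{i,t}$ have positive entries with sum in $[\sigma^t/2,2\sigma^t]$.*
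2. *Every $y\in V$ satisfies $\max_iy_i\ge v_{\min}\|y\|$.*
3. *If $\rho>0$, there is $u\in V$ with $\max_i(M^tu)_i\ge\rho^t$ for all $t\ge0$.*

*Proof.* For (1), note that $A^t-r^tvw^\top=(A-rvw^\top)^t$ for $t\ge1$, and that $A-rvw^\top$ has spectral radius $\rho$.

For (2), the only case to check is $y_j=-\|y\|$ for some $j$. Then $v_j\|y\|=\sum_{i\ne j}v_iy_i\le\max_iy_i$.

For (3), let $z$ be a complex eigenvector of $A$ whose eigenvalue $\lambda$ has modulus $\rho$. It is not a multiple of $v$, so $z^\top u\ne0$ for some $u\in V$. Since $z^\top M^tu=\lambda^tz^\top u$, we get $\|M^tu\|\ge c\rho^t$. Apply (2) and rescale $u$. ∎

### 3.2 Hölder's Inequality

If $p$ is a convex combination of $p^1,\dots,p^m\in\mathbb R^N_{\ge0}$, Hölder's inequality gives
$$\int g^p\,d\mu\le\max_l\int g^{p^l}\,d\mu. \tag{4}$$
In particular, for nonzero $p\ge0$,
$$\int g^p\,d\mu\le\max_j\int g_j^{|p|}\,d\mu. \tag{5}$$
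Taking $p=v$ shows that $L$ is always integrable.

## 4 Understanding the Model

### 4.1 Growth and Separation

By (5), an initial condition with a growth order is feasible unless $L=0$ almost everywhere. That possibility is excluded by (1), so feasibility is automatic in Theorem 1.1.

Say that $E$ **has a gap** if $\operatorname{ess\,sup}_EL<L_{\max}$. Under (H), the complement of any ball around $\theta_{\max}$ has a gap, by compactness.

**Lemma 4.1.** *Bounded $g_j$ have growth order 1, and a set with a gap has separation order 1.*

*Proof.* First, $\int g_j^s\,d\mu\le(\sup g_j)^{s-1}\int g_j\,d\mu$. Next, choose $\operatorname{ess\,sup}_EL<K'<K<L_{\max}$. The first integral in (1) is at most $(K'/K)^{n-1}\int (L/K)\,d\mu$, and the second is at least $\mu(L>K)>0$. ∎

Lower bounds at the scale $r^t$ need no hypothesis on the initial beliefs.

**Lemma 4.2.** *For every feasible initial condition and every $E$,*
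$$\liminf_{t\to\infty}\frac{\log Z_{i,t}(E)}{w_ir^t}\ge\log\operatorname*{ess\,sup}_EL .$$

*Proof.* Let $0<K<\operatorname{ess\,sup}_EL$. For some $h$, the subset of $E$ on which $L>K$ and all $|\log g_j|\le h$ has positive measure. On it, $g^{p_{i,t}}\ge K^{w_ir^t}e^{-h|d_{i,t}|}$, and $|d_{i,t}|=o(r^t)$. ∎

### 4.2 Overshoot

Fix a state with $0<L(\theta)<1$. Put $\ell=(\log g_j(\theta))_j$ and $D=-\log L(\theta)>0$. Since $\langle v,\ell\rangle=-D$, we can write $\ell=-Dw+y$ with $y\in V$. Then
$$\langle p_{i,t},\ell\rangle=-w_ir^tD+(M^ty)_i. \tag{6}$$
The first term is the common evidence against $\theta$, and the second comes from the agents' disagreement about $\theta$. The sum tends to $-\infty$. Hence $X=\max(0,\sup_{i,t}\langle p_{i,t},\ell\rangle)$ is finite, and the supremum is attained.

The next lemma drives the integral test. It says that a state which is still competitive in a late round must have had a large overshoot a few rounds earlier.

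**Lemma 4.3.** *There is $t_0$, depending only on the network, with the following property. If $t\ge t_0$ and $\langle p_{i,t},\ell\rangle\ge-w_ir^tD/2$, then $X\ge r^{t-t_0}D$.*

*Proof.* Since $\rho<r$, we can choose $t_0$ such that
$$\|M^{t_0}|_V\|\le\frac{v_{\min}w_{\min}}{2(1+w_{\max})}\,r^{t_0}.$$
By (6), the hypothesis gives $\|M^ty\|\ge w_{\min}r^tD/2$. Therefore $v_{\min}\|M^{t-t_0}y\|\ge(1+w_{\max})r^{t-t_0}D$. By Lemma 3.1(2), some entry of $M^{t-t_0}y$ is at least $(1+w_{\max})r^{t-t_0}D$. Now apply (6) in round $t-t_0$. ∎

When $A$ is diagonalizable, the overshoot can be estimated directly from the initial beliefs. For each eigenvalue $\lambda\ne r$, let $y_\lambda$ be the component of $\ell$ in the corresponding complex eigenspace of $M$. Define
$$Q=\sum_{\lambda\ne r}\frac{\|y_\lambda\|^{q_\lambda}}{D^{\,q_\lambda-1}},\qquad q_\lambda=\frac{\log r}{\log r-\log^+|\lambda|}. \tag{7}$$

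**Proposition 4.4.** *If $A$ is diagonalizable, then $X\le CQ$ and $Q\le C(X+D)$, where $C$ depends only on the network.*

*Proof.* Let $Q_\lambda$ be the summand in (7). If $|\lambda|\le1$, then $|\lambda|^t\|y_\lambda\|\le Q_\lambda$. If $|\lambda|>1$ and $q=q_\lambda$, then $|\lambda|=r^{1-1/q}$, and Young's inequality gives
$$|\lambda|^t\|y_\lambda\|=(r^tD)^{1-1/q}Q_\lambda^{1/q}\le\frac{w_{\min}}N r^tD+CQ_\lambda .$$
Summing over $\lambda$ and using (6) gives $X\le CQ$.

For the other bound, the spectral projections are bounded and commute with $M$. So Lemma 3.1(2) and (6) give, for all $t\ge0$,
$$|\lambda|^t\|y_\lambda\|\le C\|M^ty\|\le C(X+r^tD).$$
If $|\lambda|\le1$, take $t=0$. Otherwise take the least $t\ge0$ with $r^tD\ge X$. Then $\|y_\lambda\|\le Cr^{t/q}D$, so $Q_\lambda\le Cr^tD\le Cr(X+D)$. ∎

## 5 Concentration of Beliefs

### 5.1 The Spectral Condition

We first prove the positive half of Theorem 1.1. The error $d_{i,t}$ may have negative entries, and we know nothing about negative powers of the $g_j$. We therefore set aside a small number of copies of $L$ to make all exponents positive. The Cauchy–Schwarz inequality then separates the common evidence from the rest, in both the numerator and the denominator of (3).

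*Proof of Theorem 1.1(1).* Choose $\sigma>\max(\rho,1)$ with $\sigma^a<r^b$. Write $n=w_ir^t$, $s=\sigma^t$, $d=d_{i,t}$ and $p=p_{i,t}=nv+d$. Then $s\le s^a=o(n^b)$. By Lemma 3.1(1), (5) and the growth hypothesis, for large $t$ both
$$\int g^{2(sv+d)}\,d\mu\qquad\text{and}\qquad\int g^{sv-d}\,d\mu$$
are at most $e^{Cs^a}=e^{o(n^b)}$.

For the numerator, use $g^p=L^{n-s}g^{sv+d}$. Since $2(n-s)\ge n$ for large $t$, (1) gives
$$Z_{i,t}(E)\le\Big(\int_EL^{2(n-s)}d\mu\Big)^{1/2}\Big(\int g^{2(sv+d)}d\mu\Big)^{1/2}\le K^{n-s}e^{-cn^b/2+o(n^b)} .$$

For the denominator, use $L^{n+s}=g^pg^{sv-d}$. This gives
$$\Big(\int L^{(n+s)/2}d\mu\Big)^2\le Z_{i,t}(\Theta)\int g^{sv-d}\,d\mu ,$$
so $Z_{i,t}(\Theta)\ge K^{n+s}e^{-o(n^b)}$ by (1).

As $K^{-2s}=e^{o(n^b)}$, we conclude that $F_i^t(E)\le e^{-cn^b/2+o(n^b)}$. ∎

At the scale $r^t$, the same decomposition gives the exact rate.

**Proposition 5.1.** *Suppose the initial condition has growth order $a$, where $\rho^a<r$, and $0<L_{\max}<\infty$. Then for every $E$,*
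$$\lim_{t\to\infty}\frac{\log F_i^t(E)}{r^t}=w_i\log\frac{\operatorname{ess\,sup}_EL}{L_{\max}} .$$

*Proof.* Keep the notation above, with $b=1$. Then
$$Z_{i,t}(E)\le(\operatorname*{ess\,sup}_EL)^{n-s}\int g^{sv+d}d\mu\le(\operatorname*{ess\,sup}_EL)^{n-s}e^{o(n)}.$$
This matches the lower bound of Lemma 4.2. Apply both bounds to $E$ and to $\Theta$. ∎

Thus $v$ determines what the agents come to believe, while $w$ determines how quickly each of them becomes sure of it.

### 5.2 The Integral Test

We now drop the growth hypothesis. If $E$ has a gap, dividing all $g_j$ by a common constant arranges that $L_{\max}\ge1$ and that $L\le e^{-\delta}$ almost everywhere on $E$, for some $\delta>0$. If $L_{\max}<\infty$, we can arrange $L_{\max}=1$. The quantities in (2) are computed after this rescaling.

**Theorem 5.2.** *Consider a feasible initial condition on any state space. Suppose $L\le e^{-\delta}$ almost everywhere on $E$, where $\delta>0$.*

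1. *If $L_{\max}\ge1$ and $\kappa(E)>1$, then $F_i^t(E)\le e^{-cr^t}$ for some $c>0$, all $i$ and all large $t$.*
2. *If $L_{\max}=1$, the $g_j$ are bounded outside $E$, and $\kappa(E)<1$, then $\limsup_tF_i^t(E)=1$ for some $i$.*

*Proof.* States with $L=0$ carry no belief for large $t$ and do not contribute to the integral in (2). We discard them.

(1) Choose $\gamma>1$ and $n$ such that $\int_Ee^{\gamma X}L^n\,d\mu<\infty$. Let $\varepsilon=\min(w_{\min}/2,(\gamma-1)r^{-t_0})$. We claim that for $t\ge t_0$, almost everywhere on $E$,
$$\langle p_{i,t},\ell\rangle\le\gamma X-\varepsilon r^tD .$$
If $\langle p_{i,t},\ell\rangle<-w_ir^tD/2$, this holds because $X\ge0$. Otherwise Lemma 4.3 gives $(\gamma-1)X\ge\varepsilon r^tD$, and the claim follows from $\langle p_{i,t},\ell\rangle\le X$.

Once also $\varepsilon r^t\ge n$, we obtain
$$Z_{i,t}(E)\le e^{-(\varepsilon r^t-n)\delta}\int_Ee^{\gamma X}L^n\,d\mu .$$
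Lemma 4.2 gives $Z_{i,t}(\Theta)\ge e^{-o(r^t)}$, which proves (1).

(2) Suppose that $\limsup_tF_i^t(E)<1$ for every $i$. Then $Z_{i,t}(E)\le CZ_{i,t}(\Theta\setminus E)$ for large $t$. Fix $\max(\rho,1)<\sigma<r$. Almost everywhere outside $E$, for large $t$,
$$g^{p_{i,t}}=L^{w_ir^t-\sigma^t}g^{\sigma^tv+d_{i,t}}\le Le^{C\sigma^t}.$$
Since $L$ is integrable, $Z_{i,t}(E)\le e^{C\sigma^t}$ for large $t$.

Fix $0\le\gamma<1$. Up to a null set, $E\cap\{X>0\}$ is covered by the sets
$$E_{i,t}=\{\theta\in E: X=\langle p_{i,t},\ell\rangle>0\}.$$
For every $t$ we have $\int_{E_{i,t}}e^{\gamma X}d\mu\le Z_{i,t}(E)<\infty$. For large $t$, Lemma 4.3 gives $X\ge\delta r^{t-t_0}$ almost everywhere on $E_{i,t}$, so
$$\int_{E_{i,t}}e^{\gamma X}d\mu\le e^{-(1-\gamma)\delta r^{t-t_0}}Z_{i,t}(E)\le\exp\big(-(1-\gamma)\delta r^{t-t_0}+C\sigma^t\big).$$
These bounds are summable. On $\{X=0\}$ we use the integrability of $L$. Hence $\int_Ee^{\gamma X}L\,d\mu<\infty$ for all $\gamma<1$. This gives $\kappa(E)\ge1$, a contradiction. ∎

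For diagonalizable $A$, Proposition 4.4 makes the test explicit. Suppose that $L_{\max}=1$, that $E$ has a gap, and that the $g_j$ are bounded outside $E$. There are constants $0<c_0<C_0$, depending only on the network, such that the condition
$$\int_Ee^{\gamma Q}L^n\,d\mu<\infty\quad\text{for some } n\ge 1 \tag{8}$$
is sufficient for $\max_iF_i^t(E)\to0$ when $\gamma=C_0$, and necessary when $\gamma=c_0$.

## 6 Convergence of Beliefs

### 6.1 Failure Beyond the Threshold

One family of initial conditions shows that the threshold is exact on every network, including the case of equality. The agents disagree about remote states along the vector $u$ of Lemma 3.1. This disagreement cancels in $L$, but the network amplifies it by a factor $\rho^t$.

*Proof of Theorem 1.1(2).* Note that $\rho>1$. Take $u$ from Lemma 3.1(3), and take $C_1$ with $|p_{i,t}|\le C_1r^t$ for all $i,t$. Put $H=3(C_1+5)$ and $R=1+\theta^2$, and define
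$$\varphi_s(\theta)=\theta^2R^{-1/s},\qquad f_*=\pi^{-1/2}e^{-\theta^2},\qquad g_j=\exp(Hu_j\varphi_a-\varphi_b).$$
Since $u\in V$, we have $L=e^{-\varphi_b}$, which is uniquely maximized at $0$.

*Growth.* We have $0\le\varphi_a\le R^{1-1/a}$. By Young's inequality (trivially if $a=1$), $s\log g_j\le R/2+Cs^a$. Since $\int e^{R/2}d\mu<\infty$, the initial condition has growth order $a$.

*Separation.* Fix $\eta>0$. On $\{|\theta|\ge\eta\}$ we have $\varphi_b\ge cR^{1-1/b}$. Considering the cases $R\ge n^b$ and $R<n^b$ separately shows that $R/2+n\varphi_b\ge cn^b$ there. Thus
$$\int_{|\theta|\ge\eta}L^nd\mu\le e^{-cn^b}\int e^{R/2}d\mu.$$
Also $\varphi_b\le\theta^2$, so $\int L^nd\mu\ge(n+1)^{-1/2}$. This proves (1) with $K=1$.

*Failure.* In round $t$, put $T=r^{bt}$ and choose an agent $i$ with
$$x:=(M^tu)_i\ge\rho^t\ge T^{1/a}.$$
Her density is proportional to $\exp(Hx\varphi_a-|p_{i,t}|\varphi_b-\theta^2)$. We compare $[-1,1]$ with $J=[\sqrt T,\sqrt T+1]$.

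The function $\varphi_a$ increases in $|\theta|$. For large $t$,
$$\varphi_a(\sqrt T)-\varphi_a(1)\ge T^{1-1/a}/3,$$
because the left side tends to $1/2$ if $a=1$ and is asymptotic to $T^{1-1/a}$ if $a>1$. On $J$ we have $\theta^2\le4T$ and $\varphi_b\le T^{1-1/b}=T/r^t$. Therefore
$$\frac{F_i^t(J)}{F_i^t([-1,1])}\ge\frac12\exp\Big(\frac H3T-C_1T-4T\Big)=\frac{e^T}2\to\infty .\qquad∎$$

The network in [1, Example 6.6] has $r=4$ and $\rho=2$. The two initial conditions given there have $(a,b)=(2,1)$ and $(a,b)=(1,1/3)$, so the first lies exactly on our threshold.

### 6.2 The $\mathbb R^k$ Case

Before proving Theorem 1.2, we check that boundedness, even in a weakened form, passes the integral test.

**Corollary 6.1.** *Consider a feasible initial condition and a set $E$ with a gap, rescaled as in Section 5.2. Suppose that for some $m\ge0$, every $g_jL^m$ is bounded almost everywhere on $E$. Then $\kappa(E)=\infty$, and so $F_i^t(E)\le e^{-cr^t}$ for large $t$.*

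*Proof.* Almost everywhere on $E\cap\{L>0\}$ we have $D\ge\delta$, and hence $\ell_j\le CD$ for all $j$. Together with $\langle v,\ell\rangle=-D$, this gives $\|\ell\|\le CD$ and $\|y\|\le CD$. By (6),
$$X\le D\sup_t\big(C\|M^t|_V\|-w_{\min}r^t\big)^+\le CD .$$
So for every $\gamma$, we have $e^{\gamma X}L^n\le L$ almost everywhere on $E$ once $n$ is large. ∎

*Proof of Theorem 1.2.* The region between two balls around $\theta_{\max}$ has a gap, and the continuous $g_j$ are bounded on it. By Corollary 6.1 its critical exponent is infinite, so $\kappa$ does not depend on the ball. The $g_j$ are also bounded on each ball. Both conclusions now follow from Theorem 5.2. ∎

Corollary 6.1 directly gives Theorems 6.3 and 6.5 of [1]. It also gives the concentration statement of their Theorem 6.9. That theorem assumes that the exterior of some ball has a gap, and that the $g_j$ are bounded on $\{L\le K\}$ for $K<L_{\max}$. It concerns an open set $U$ containing every point none of whose neighborhoods has a gap. By compactness, the complement of $U$ is covered by finitely many sets with a gap, so Corollary 6.1 applies to it. The further hypotheses made there (piecewise continuity, nonconstancy of $L$, and lower bounds on the $g_j$) are not needed.

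### 6.3 Networks That Need No Growth Hypothesis

If $\rho\le1$, Theorem 1.1 allows every growth order. It is natural to ask whether feasibility alone is then enough. The answer depends on the increasing sequence of closed convex sets
$$\mathcal C_T=\operatorname{conv}\{p_{i,t}:1\le i\le N,\ 0\le t\le T\}+\mathbb Rv .$$

**Theorem 6.2.** *For a given network, the following are equivalent.*

1. *On every state space, for every feasible initial condition and every $E$ with a gap, $F_i^t(E)\to0$ for all $i$.*
2. *For every feasible initial condition on $\mathbb R$ satisfying (H), all beliefs converge to the point mass at $\theta_{\max}$.*
3. *$\mathcal C_{T+1}=\mathcal C_T$ for some $T$.*

*These statements hold if $\rho<1$ and fail if $\rho>1$.*

*Proof.* Clearly (1) implies (2).

Assume (3). Then $A\mathcal C_T\subseteq\mathcal C_{T+1}=\mathcal C_T$, so every $p_{i,t}$ lies in $\mathcal C_T$. Write $p_{i,t}=q+nv$ with $q$ in the convex hull that defines $\mathcal C_T$. Then $n=|p_{i,t}|-|q|\sim w_ir^t$. By (4) and feasibility, $\int g^q\,d\mu\le C$ uniformly in $t$. Thus $Z_{i,t}(E)\le C(\operatorname{ess\,sup}_EL)^n$ for large $t$. Applying Lemma 4.2 to $\Theta$ gives (1).

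Now suppose (3) fails. We construct a counterexample to (2). For each $t\ge1$, choose $i_t$ such that $p^t:=p_{i_t,t}\notin\mathcal C_{t-1}$. Strict separation gives a vector $u_t$ with
$$\alpha_t:=\sup_{p\in\mathcal C_{t-1}}\langle u_t,p\rangle<\infty,\qquad\langle u_t,p^t\rangle=\alpha_t+2\beta_t,\qquad\beta_t>0 .$$
Since $\mathbb Rv\subseteq\mathcal C_0$, we have $u_t\in V$ and $\alpha_t\ge0$.

Let $\mu$ be a Gaussian probability measure. Multiply $u_t$ by a constant so large that $\beta_t\ge t+|p^t|$ and
$$m_t:=e^{-\alpha_t-\beta_t}<\tfrac12\mu([t+1,t+2]).$$
Choose an interval $I_t\subset(t+1,t+2)$ of mass $2m_t$. Choose a continuous $\chi_t:\mathbb R\to[0,1]$ that vanishes outside $I_t$ and equals 1 on a set of mass $m_t$. Define
$$\log g_j(\theta)=-\frac{\theta^2}{1+\theta^2}+\sum_{t\ge1}\chi_t(\theta)(u_t)_j .$$
Then $L=\exp(-\theta^2/(1+\theta^2))$, so (H) holds with $\theta_{\max}=0$.

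To check feasibility, fix $p=p_{j,s}$. For $t>s$ we have $\int_{I_t}g^pd\mu\le2m_te^{\alpha_t}\le2e^{-t}$. The function $g^p$ is bounded on each of the finitely many other $I_t$, and is at most 1 elsewhere. So the initial condition is feasible. However,
$$Z_{i_t,t}(I_t)\ge m_te^{\alpha_t+2\beta_t-|p^t|}\ge e^t,\qquad Z_{i_t,t}([-1,1])\le1 .$$
Hence (2) fails.

Finally, $\mathcal C_0$ is a neighborhood of $0$, because $v$ lies in the relative interior of the standard simplex. If $\rho<1$, then $d_{i,t}\to0$, so all but finitely many $p_{i,t}$ lie in $\mathcal C_0$ and (3) holds. If $\rho>1$, take $u$ from Lemma 3.1(3). The functional $\langle u,\cdot\rangle$ is bounded on each $\mathcal C_T$ but unbounded on the $p_{i,t}$, so (3) fails. ∎

Both outcomes occur when $\rho=1$, as the undirected case shows. In naming graphs, we ignore the self-loops.

**Corollary 6.3.** *A connected undirected network satisfies the conditions of Theorem 6.2 if and only if it is a complete graph, a complete graph minus one edge, a complete graph minus a perfect matching, or one of $K_{1,3}$, $K_{1,4}$ and $K_{1,1,3}$.*

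*Proof.* The conditions force $\rho\le1$, so all eigenvalues of $A-I$ other than the largest lie in $[-2,0]$. A connected graph with exactly one positive eigenvalue is complete multipartite (Smith [11]).

The graphs $K_{2,3}$, $K_{1,5}$, $K_{1,1,4}$ and $K_{1,1,1,3}$ have least eigenvalues $-\sqrt6$, $-\sqrt5$, $(1-\sqrt{33})/2$ and $1-\sqrt{10}$. All of these are below $-2$, so by interlacing none of the four is an induced subgraph. This leaves $K_{1,3}$, $K_{1,4}$, $K_{1,1,3}$, and the graphs with $m$ parts of size two and $s$ parts of size one.

For the three small graphs, the sets of non-Perron eigenvalues of $A$ are $\{1,1-\sqrt3\}$, $\{1,-1\}$ and $\{1,0,-1\}$. In the remaining family, $A$ is the all-ones matrix minus the adjacency matrix of a matching. Its non-Perron eigenvalues are:

- $1$, if $m\ge1$;
- $-1$, if $m\ge2$;
- $0$, if $s\ge2$;
- the negative eigenvalue $\lambda_0\in(-1,0)$ of the quotient matrix $\begin{pmatrix}2m-1&s\\2m&s\end{pmatrix}$, if $m,s\ge1$.

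For each graph in the statement, the non-Perron eigenvalues therefore lie in $\{0,1,\lambda\}$ for some $\lambda\in[-1,0]$. Then $A(A-I)(A-\lambda I)$ has range in $\mathbb Rv$, and
$$A^3e_i\in(1+\lambda)A^2e_i+(-\lambda)Ae_i+\mathbb Rv\subseteq\mathcal C_2 .$$
So $\mathcal C_3=\mathcal C_2$.

It remains to exclude the case $m\ge2$, $s\ge1$. Let $\{1,2\}$ and $\{3,4\}$ be parts, and put $z=2e_1-e_3-e_4\in V$. Then $A^tz=z$ for even $t$, and $A^tz=-2e_2+e_3+e_4$ for odd $t$. Thus $\langle z,p_{j,t}\rangle\le2$, with equality exactly when $j=1$ and $t$ is even.

Suppose $p_{1,t}\in\mathcal C_{t-1}$ for some even $t\ge2$. Modulo $v$, it is then a convex combination of vectors $p_{1,t'}$ with $t'<t$ even. The $\lambda_0$-eigenvector lies in $V$, and the quotient matrix shows that its first entry is nonzero. Pairing with it expresses $\lambda_0^t$ as a convex combination of the strictly larger numbers $\lambda_0^{t'}$, which is impossible. So the sets $\mathcal C_T$ never stabilize. ∎

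## 7 Applications

### 7.1 Gaussian Priors

With a Gaussian prior, the threshold can be stated in terms of the behavior of the signals at infinity.

**Proposition 7.1.** *Let $\Theta=\mathbb R$, $f_*\propto e^{-\theta^2}$, $0\le\alpha<2$ and $\beta\ge0$. Consider the initial conditions with positive, locally Lipschitz $g_j$ such that $L$ has a unique maximizer $\theta_{\max}$ and, for some $c,C>0$ and all large $|\theta|$,*
$$\log g_j(\theta)\le C|\theta|^\alpha,\qquad\log\frac{L_{\max}}{L(\theta)}\ge c|\theta|^{-\beta}.$$
*All beliefs converge to the point mass at $\theta_{\max}$ for every such initial condition if and only if $\rho^{2+\beta}<r^{2-\alpha}$.*

*Proof.* Put $a=2/(2-\alpha)$ and $b=2/(2+\beta)$, so that the inequality reads $\rho^a<r^b$. With $R=1+\theta^2$, we have $\log g_j\le CR^{1-1/a}$ everywhere. Outside any ball around $\theta_{\max}$, we have $\log(L_{\max}/L)\ge cR^{1-1/b}$. The estimates of Section 6.1 then give growth order $a$ and the first inequality in (1), with $K=L_{\max}$. Integrating over $|\theta-\theta_{\max}|\le1/n$ gives $\int(L/L_{\max})^nd\mu\ge c/n$. So Theorem 1.1(1) applies when $\rho^a<r^b$.

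When $\rho^a\ge r^b$, the counterexample of Section 6.1 belongs to the class under consideration. ∎

For log-likelihoods of at most linear growth and the decay hypothesis of [1], we have $\alpha=1$ and $\beta=0$. The condition becomes $\rho^2<r$. The same inequality separates the fluctuation regimes of multitype branching processes, as shown by Kesten and Stigum [5].

For example, take an Erdős–Rényi network with fixed edge probability $p\in(0,1)$, with self-loops added. By [3] and the semicircle law, $r\sim pN$ and $\rho\sim2\sqrt{p(1-p)N}$ in probability as $N\to\infty$. So with probability tending to one, consensus is guaranteed for this class of beliefs if $p>3/4$, and can fail if $p<3/4$.

### 7.2 Overconfident Agents

Suppose each agent starts by counting her own signal $s\ge1$ times, so that $g_j$ is replaced by $g_j^s$. This leaves $\theta_{\max}$ unchanged, but it can destroy consensus.

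**Proposition 7.2.** *Assume (H), and suppose $\int g_j^s\,d\mu<\infty$ for all $j$ and all $s\ge1$. Let $E$ and $\kappa$ be as in Theorem 1.2. Beliefs started from the $g_j^s$ all converge to the point mass at $\theta_{\max}$ if $s<\kappa$, and do not all do so if $s>\kappa$. For diagonalizable $A$, this convergence holds for every $s\ge1$ if and only if (8) holds for every $\gamma>0$.*

*Proof.* Each of these initial conditions is feasible by (5). Replacing $g_j$ by $g_j^s$ replaces $X$ by $sX$ and $L$ by $L^s$, so it replaces $\kappa$ by $\kappa/s$. Theorem 1.2 gives the first claim. It follows that convergence holds for all $s\ge1$ exactly when $\kappa=\infty$. By Proposition 4.4, this is equivalent to (8) for every $\gamma$. ∎

The critical exponent is therefore the amount of overconfidence that the network can tolerate before consensus breaks down.
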